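# Proximity Algorithms with Exact Termination: Polynomial Size for Anisotropic Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed point proximity algorithms approximate the proximity operator of $\mu\|B\cdot\|_1$ by alternating an affine map with soft thresholding. We ask when such an iteration, with a freely chosen rational affine map on a larger space, can produce the exact answer in exact arithmetic. For every integer matrix $B$ we determine the least size of an exact iteration, up to a polynomial in that size and the length of $B$. It is governed by the number of primes in the denominators of the orthogonal projections onto the kernels of the row submatrices of $B$. Consequently, anisotropic total variation denoising has an iteration of polynomial size that terminates in polynomially many steps on all real data, after normalization. For second order differences, every exact iteration with rational coefficients has exponential size. For isotropic total variation no exact iteration exists, even with real coefficients and Euclidean thresholding. The upper bound follows from a general theorem: a continuous, homogeneous, piecewise linear function whose slopes are integers of polynomial length, and which is computable in polynomial time at integer points, is represented on all of $\mathbb R^n$ by a rectifier network of polynomial size.

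## 1 Introduction

Many image models combine a quadratic fidelity term with a nonsmooth function of a linear transform of the image. A basic instance is

$$P_B(x,\mu):=\operatorname{argmin}\Big\{\tfrac12\|u-x\|_2^2+\mu\|Bu\|_1: u\in\mathbb R^d\Big\},\tag{1}$$

where $B$ is an $m\times d$ matrix. If $B$ is the discrete gradient, this is the anisotropic form of the Rudin–Osher–Fatemi model [24]. Iterative solvers such as [6, 11] approach its solution in the limit. Flow algorithms [7, 15] find the solution exactly, but they branch on the data.

Micchelli, Shen and Xu [22] computed (1) from the Picard iterates of $(I-\operatorname{prox})\circ A$, where $\operatorname{prox}$ is soft thresholding and $A$ is a particular affine map. They also suggested considering arbitrary nonexpansive affine maps $A$. When $A$ is a shift, they proved that the iterates terminate, after a number of steps that depends on the data [22, Proposition 3.10]. This raises the question of whether some affine map of moderate size gives termination for (1) itself.

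Existence alone is not the difficulty. Although universal closed formulas are unavailable in proximal calculus (see [1] for sums), the map (1) is piecewise linear, and every continuous piecewise linear map is a rectifier network [2]. However, (1) can have exponentially many pieces, and the general construction lists them all. Unrolled algorithms [12, 18] are small but approximate. The same is true of the known simulations of Boolean computation by networks [26].

The closest exact result known to us is due to Hertrich and Sering [14]. They built networks of polynomial size for maximum flows and minimum spanning trees, and asked which other efficiently solvable problems admit them. The case of matchings is discussed further by Hertrich and Loho [13].

We answer that question for all homogeneous functions with integer slopes of polynomial length: polynomial time on integer inputs suffices (Theorem 3.1). We deduce that the only obstruction to a small exact iteration for (1), with rational coefficients, is the set of primes by which it must divide (Theorem 4.2). There are few such primes for first order differences and exponentially many for second order differences. These results concern exact arithmetic, and the polynomial bounds are too large for practical use.

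The proof borrows the decomposition of Frank and Tardos [10], digit extraction by networks [4], and the use of a median to discard faulty digit extractions [20]. Transfers from Boolean to real computation are also known for machines that may branch [9]. A network can neither branch nor divide by a computed integer, and it cannot let an arbitrarily small quantity control a large one. We deal with these restrictions through a gap lemma for integer linear forms and a telescoping sum over a chain of lattices.

Section 2 defines the iterations and relates them to networks. Section 3 proves the general theorem, and Section 4 applies it to (1). Section 5 treats three total variation models. Section 6 contains concluding remarks.

## 2 Proximity Schemes and Rectifier Networks

We write $t^+:=\max\{t,0\}$. The operator $I-\operatorname{prox}_{\|\cdot\|_1}$ clips each coordinate to $[-1,1]$. Since $P_B(\rho x,\rho\mu)=\rho P_B(x,\mu)$ for $\rho>0$, it suffices to consider data

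$$y=(x,\mu)\in\mathcal Y:=[-1,1]^d\times[0,1].$$

**Definition 2.1** *A proximity scheme of order $M$ consists of rational matrices $W$ and $E$, a vector $a\in\mathbb Q^M$, and a rational affine map $R$. Its operator on $\mathbb R^M$ is*

$$H_yv:=(I-\operatorname{prox}_{\|\cdot\|_1})(Wv+Ey+a).$$

*The scheme is exact for $B$ if for every $y\in\mathcal Y$ there is a $k$ with $R(y,H_y^k0)=P_B(y)$. Its size is the total binary length of the numerators and denominators of its coefficients.*

The coefficients do not depend on $y$. We allow $k$ to depend on $y$, which strengthens the lower bounds. The schemes we construct always stop by step $M$.

**Definition 2.2** *A rectifier network with input $y\in\mathbb R^n$ is a sequence of gates $z_j=\ell_j(y,z_1,\dots,z_{j-1})^+$, where the $\ell_j$ are rational linear forms. Its outputs are rational linear forms in $(y,z)$. Its size is the number of inputs, gates and outputs plus the total binary length of the nonzero coefficients.*

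An intermediate value $t$ can be stored as $t^+-(-t)^+$, so sizes add under composition, up to a constant factor. The following three examples are our building blocks.

**Example 2.3** Since $\min\{\xi,\zeta\}=\xi-(\xi-\zeta)^+$, networks compute minima, maxima and $\|\cdot\|_\infty$. By sorting, they compute the median of an odd number $k$ of values with $O(k^2)$ gates.

**Example 2.4** For $s\ge0$, we represent a bit $\beta\in\{0,1\}$ *at amplitude $s$* by the number $\beta s$. Negation is $s-\beta s$, and conjunction is the minimum. Thus a Boolean circuit becomes a network of proportional size with $s$ as an extra input. The amplitude can be lowered to any $s'\in[0,s]$, because $\min\{\beta s,s'\}=\beta s'$.

**Example 2.5** If $L$ is a fixed positive integer and $|\zeta|\le Ls$, then

$$\beta\zeta=\min\{\zeta^+,L\beta s\}-\min\{(-\zeta)^+,L\beta s\}.$$

Suppose that an integer matrix is given by bits at amplitude $s$, each entry being a difference of two nonnegative binary integers. Summing the identity over these bits, a network multiplies the matrix exactly by any real vector $z$ with $\|z\|_\infty\le Ls$. Its size is polynomial in the number of bits and $\log L$. When $s=0$ its output is zero.

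The next result converts a network into a fixed point iteration.

**Proposition 2.6** *From a network with $M$ gates that computes a map $P$, one can construct in polynomial time a scheme of order $M$ with $\|W\|_2\le\frac12$ and the following property. For all $\|y\|_\infty\le1$ and all $v^0\in\mathbb R^M$, the vector $H_y^Mv^0$ is the unique fixed point of $H_y$, and $R(y,H_y^Mv^0)=P(y)$.*

Proof: Choose an integer $\gamma\ge2$ that is at least twice the sum of the absolute values of all gate coefficients, and put $\zeta_j:=\gamma^{-j}z_j$. The gate equations become $\zeta=(W\zeta+Ey)^+$. Here $W$ is strictly lower triangular, and the absolute values of the entries of $W$ and $E$ sum to at most $\frac12$. By induction on $j$, every coordinate of $W\zeta+Ey$ lies in $[-1,1]$.

For $t\le2$ we have $t^+-1=(I-\operatorname{prox}_{|\cdot|})(t-1)$. Hence $v:=\zeta-\mathbf 1$ is a fixed point of $H_y$ for $a:=W\mathbf 1-\mathbf 1$. By triangularity, $H_y^kv^0$ agrees with $v$ in its first $k$ coordinates, whatever $v^0$ is. Finally, the outputs of the network are affine in $(y,v)$. $\square$

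## 3 Exact Networks Based on Integer Computation

### 3.1 Formulation of the Result

For positive integers $n$ and $G$, let $\mathcal L(n,G)$ be the set of continuous functions $F:\mathbb R^n\to\mathbb R$ with the following property: for each $y$ there is a $g\in\mathbb Z^n$ with $\|g\|_\infty\le G$ and $F(y)=\langle g,y\rangle$. We fix the integers

$$D:=2nG,\qquad Q:=2^{n^2}(4D)^n,\qquad K:=2DQ,$$
$$b:=\lceil\log_2(32DQ)\rceil,\qquad J:=2^{b+1}(2Q)^n,\qquad \Gamma:=nJ^n.$$

Their binary lengths, and that of $K^n$, are polynomial in $n$ and $\log G$.

**Theorem 3.1** *Let $F\in\mathcal L(n,G)$. Suppose that a Boolean circuit with $S$ gates of bounded fan-in computes $F(w)$ for all $w\in\mathbb Z^n$ with $\|w\|_\infty\le K^n$. Then a rectifier network with integer coefficients computes $F(y)$ exactly for every $y\in\mathbb R^n$. Its size, and the time needed to construct it from the circuit, are bounded by a universal polynomial in $n$, $\log G$ and $S$.*

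The proof occupies the rest of this section. It uses two classical polynomial time algorithms.

**(A)** Given $\alpha\in\mathbb Q^n$ and a rational $\varepsilon\in(0,1)$, one can find $v\in\mathbb Z^n$ and an integer $q$ with $1\le q\le2^{n(n+1)/4}\varepsilon^{-n}$ and $\|q\alpha-v\|_\infty\le\varepsilon$ [19].

**(B)** One can find a basis of the integer kernel of an integer matrix, and an integer solution of any integer linear system that has one [16].

We also use the standard fact that a polynomial time algorithm, on inputs of a given length, can be compiled in polynomial time into a Boolean circuit.

A *chamber* is the closure of a connected component of the complement of the hyperplanes $c^\perp$, where $c\in\mathbb Z^n$ and $0<\|c\|_1\le D$. The chambers cover $\mathbb R^n$. Each is defined by one weak sign condition on every form $\langle c,\cdot\rangle$.

**Lemma 3.2** *If $F\in\mathcal L(n,G)$, then on each chamber $F=\langle g,\cdot\rangle$ for a single $g\in\mathbb Z^n$.*

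Proof: Two distinct admissible slopes differ by a vector $c$ as above. Their linear forms therefore take different values at each interior point of a chamber. By continuity, the slope selected by $F$ is locally constant on the interior, and hence constant there. The identity extends to the closure. $\square$

### 3.2 Reading Digits without Branching

A continuous comparison must fail on some transition interval. We use $2n^2+1$ such intervals, of very different magnitudes, and show that every input avoids most of them. Put

$$\tau_t:=(2\Gamma^2)^{-t},\qquad t=1,\dots,2n^2+1,$$
$$\mathcal V(y):=\{|\langle c,y\rangle|:c\in\mathbb Z^n,\ \|c\|_1\le J\}\setminus\{0\}.$$

We call $t$ *good for $y$* if no quotient of two elements of $\mathcal V(y)$ lies in $(\tau_t,2\tau_t)$.

**Lemma 3.3** *For every $y\in\mathbb R^n$, at most $n^2$ indices are not good.*

Proof: We first show that $\mathcal V(y)$ contains no numbers $\nu_0,\dots,\nu_n$ with $\nu_l>\Gamma\nu_{l+1}$ for all $l<n$. The corresponding $n+1$ integer vectors would be linearly dependent. By Cramer's rule and Hadamard's inequality, they would satisfy a nontrivial integer relation with coefficients of modulus at most $J^n$. Pair this relation with $y$, and let $l$ be the first index with a nonzero coefficient. If $l=n$ we get $\nu_n=0$, and otherwise $\nu_l\le nJ^n\nu_{l+1}=\Gamma\nu_{l+1}$. Both are impossible.

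Now select the largest element of $\mathcal V(y)$, and after selecting $\nu$, select the largest element below $\nu/\Gamma$. This process makes at most $n$ selections, so $\mathcal V(y)$ is covered by at most $n$ intervals $[\nu/\Gamma,\nu]$. The quotients are then covered by at most $n^2$ intervals whose endpoints have ratio $\Gamma^2$.

If $t<t'$, any point of $(\tau_t,2\tau_t)$ exceeds any point of $(\tau_{t'},2\tau_{t'})$ by a factor greater than $\Gamma^2$. Each covering interval therefore meets at most one transition interval. $\square$

**Lemma 3.4** *For each $t$ there is a network of polynomial size, with input $r\in\mathbb R^n$, that has the following property. Suppose that $t$ is good for $y$ and that $r=Ay\ne0$ for some integer matrix $A$ whose rows have $\ell^1$ norm at most $(2Q)^n$. Then the network outputs, at amplitude $s:=\|r\|_\infty$, bits encoding a vector $a\in\mathbb Z^n$ with*

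$$\|r/s-2^{-b}a\|_\infty\le2^{1-b}.\tag{2}$$

Proof: Write $\tau=\tau_t$ and fix a coordinate $k$. Set $e_0:=r_k$ and, for $l=1,\dots,b$, compute

$$X_l:=\min\{s,(e_{l-1}/\tau-s)^+\},\qquad e_l:=2e_{l-1}-2X_l+s.$$

We show by induction that $X_l=\beta_ls$ for a bit $\beta_l$, and that $|e_l|\le(1+2^l\tau)s$.

If the earlier outputs are bits, then $e_{l-1}$ is $2^{l-1}r_k$ minus an integer multiple of $s$, with multiplier of modulus less than $2^{l-1}$. Moreover, $s$ is a coordinate of $r$ up to sign. Thus $e_{l-1}$ and $s$ are values at $y$ of integer forms of $\ell^1$ norm at most $J$. Since $t$ is good, there are two cases.

- If $e_{l-1}\le\tau s$, then $X_l=0$ and $-(1+2^l\tau)s\le e_l\le(1+2\tau)s$.
- If $e_{l-1}\ge2\tau s$, then $X_l=s$ and $-s\le e_l\le(1+2^l\tau)s$.

This completes the induction. With $a_k:=\sum_l2^{b-l}(2\beta_l-1)$ we have $e_b=2^br_k-a_ks$. Since $\tau\le2^{-b}$, we obtain $|e_b|\le2s$, which is (2). $\square$

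### 3.3 Decomposition of the Input

The next lemma is a step of the Frank–Tardos decomposition [10], arranged to use only approximate digits and no division of real data.

**Lemma 3.5** *Let $r\ne0$ and $s=\|r\|_\infty$, and let $a\in\mathbb Z^n$ satisfy (2). From $a$ alone one can compute in polynomial time an integer $q\in[1,Q]$, a vector $v\in\mathbb Z^n$ with $\|v\|_\infty\le Q$, an index $i$ with $r_i\neq0$, and an integer matrix $T$ with rows of $\ell^1$ norm at most $2Q$, such that*

$$Tr=qr-|r_i|v,\qquad \|Tr\|_\infty\le\frac{|r_i|}{2D}.\tag{3}$$

*The support of $Tr$ is a proper subset of the support of $r$.*

Proof: Put $\delta:=2^{1-b}\le1/(16DQ)$, and choose $i$ maximizing $|a_i|$. By (2), $|r_i|\ge(1-2\delta)s\ge s/2$, and $r_i$ has the sign of $a_i$. The vector $\alpha:=a/|a_i|$ lies in $[-1,1]^n$ and satisfies

$$\big\|r/|r_i|-\alpha\big\|_\infty\le2\delta s/|r_i|\le4\delta.$$

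Apply (A) to $\alpha$ with $\varepsilon=1/(4D)$. Then $\|v\|_\infty\le q\le Q$ and

$$\big\|qr/|r_i|-v\big\|_\infty\le4\delta Q+\frac1{4D}\le\frac1{2D}.\tag{4}$$

Define $T$ by $T\xi:=q\xi-\operatorname{sign}(a_i)\xi_iv$. This gives (3). Since $v$ is integral, (4) forces $v_i=q\operatorname{sign}(r_i)$, and it forces $v_k=0$ whenever $r_k=0$. The assertion about supports follows. $\square$

From now on, subscripts on $r$ and $v$ count steps. Start from $r_0:=y$. As long as $r_{j-1}\ne0$, apply Lemma 3.5 to it with any vector of digits satisfying (2), obtaining $q_j,v_j,T_j$, and set $r_j:=T_jr_{j-1}$. The supports shrink, so $r_k=0$ for some $k\le n$. By (3), $y$ lies in the span of $v_1,\dots,v_k$. Define

$$w_0:=0,\qquad w_j:=Kw_{j-1}+v_j.$$

Then $\|w_j\|_\infty\le K^j$, and $w_1,\dots,w_j$ span the same space as $v_1,\dots,v_j$.

**Lemma 3.6** *Every chamber containing $y$ contains all the vectors $w_j$.*

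Proof: Let $c\in\mathbb Z^n$ satisfy $\|c\|_1\le D$ and $\langle c,w_j\rangle\ne0$. It suffices to show that $\langle c,y\rangle$ has the same strict sign as $\langle c,w_j\rangle$.

Let $l\le j$ be the first index with $\langle c,v_l\rangle\ne0$. All the numbers $\langle c,v_{l'}\rangle$ are integers of modulus at most $DQ<K$. The recursion for $w_j$ therefore shows that $\langle c,w_j\rangle$ has the sign of $\langle c,v_l\rangle$.

By (3), there is a $\lambda>0$ with

$$q_1\cdots q_l\langle c,y\rangle=q_l\langle c,r_{l-1}\rangle=\lambda\langle c,v_l\rangle+\langle c,r_l\rangle,\qquad|\langle c,r_l\rangle|\le\lambda/2.$$

Hence $\langle c,y\rangle$ also has the sign of $\langle c,v_l\rangle$. $\square$

Thus the integers $F(w_j)$ determine $F(y)$. Expanding $y$ in the vectors $w_j$ would require division, so we recover $F(y)$ differently. Consider the decreasing lattices

$$\Lambda_j:=\{c\in\mathbb Z^n:\langle c,v_l\rangle=0\text{ for }l\le j\}.$$

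Put $C_0:=I$ and $g_0:=0$. For $j\ge1$, use fixed deterministic algorithms from (B) to compute:

- an $n\times n$ integer matrix $C_j$ whose rows generate $\Lambda_j$;
- a vector $g_j\in\mathbb Z^n$ with $\langle g_j,w_l\rangle=F(w_l)$ for all $l\le j$;
- an integer matrix $U_j$ with $U_jC_{j-1}=C_j$;
- a vector $h_j\in\mathbb Z^n$ with $C_{j-1}^th_j=g_j-g_{j-1}$.

We compute $C_j$ and $g_j$ directly from the list $(v_l,F(w_l))_{l\le j}$, which has polynomial length. Hence all four objects have polynomial length, uniformly in $j$.

**Lemma 3.7** *These objects exist, and*

$$F(y)=\sum_{j=1}^k\langle h_j,C_{j-1}y\rangle,\qquad C_{j-1}y=\frac{C_{j-1}r_{j-1}}{q_1\cdots q_{j-1}}.\tag{5}$$

Proof: By Lemmas 3.2 and 3.6, one integer vector $g$ satisfies $F(y)=\langle g,y\rangle$ and $F(w_l)=\langle g,w_l\rangle$ for all $l$. So the system for $g_j$ is solvable. The matrix $U_j$ exists because $\Lambda_j\subset\Lambda_{j-1}$. The difference $g_j-g_{j-1}$ is orthogonal to $w_1,\dots,w_{j-1}$, so it lies in $\Lambda_{j-1}$, and $h_j$ exists.

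The sum in (5) telescopes to $\langle g_k,y\rangle$. This equals $\langle g,y\rangle$, because $y$ is in the span of $w_1,\dots,w_k$. The second identity follows from (3), since $C_{j-1}v_l=0$ for $l<j$. $\square$

The second identity in (5) is what allows a continuous computation. The bits of $h_j$ are available only at amplitude $\|r_{j-1}\|_\infty$, which may be arbitrarily small compared with $y$. The vector they multiply is proportionally small.

### 3.4 The Algorithm

For each $t$ we form the following network.

---

**Exact Evaluation with Tolerance $\tau_t$**

**Given:** $y\in\mathbb R^n$

**Initialization:** $r_0=z_0=y$, $f_0=0$

**For** $j=1,\dots,n$

1. Set $s_j\leftarrow\|r_{j-1}\|_\infty$ and lower all stored bits to amplitude $s_j$.
2. Read the digits of $r_{j-1}$ by Lemma 3.4.
3. Compute the bits of $v_j,F(w_j),T_j,U_j,h_j$ by a Boolean circuit at amplitude $s_j$. Store $v_j$ and $F(w_j)$.
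4. By Example 2.5, set $r_j\leftarrow T_jr_{j-1}$, $\ z_j\leftarrow U_jz_{j-1}$, $\ f_j\leftarrow f_{j-1}+\langle h_j,z_{j-1}\rangle$.

**End**

**Output:** $f_n$

---

Proof of Theorem 3.1: The running times in (A) and (B) give a polynomial $\ell$ such that all entries of $C_j,T_j,U_j,h_j$ have modulus less than $2^\ell$. We use $L=n2^\ell$ in Example 2.5. Step 3 consists of one copy of the given circuit and polynomial time computations. The whole network therefore has polynomial size and integer coefficients, and can be constructed in polynomial time.

Suppose that $t$ is good for $y$. We check by induction that, while $r_{j-1}\ne0$, the network carries out the construction of Section 3.3 exactly and $z_j=C_jy$.

Step 1 is valid because the $s_j$ decrease, by (3). Lemma 3.4 applies in step 2, because $r_{j-1}=T_{j-1}\cdots T_1y$ and the rows of this product have $\ell^1$ norm at most $(2Q)^n$. Step 3 then receives exact bits. Finally, (5) gives $\|z_{j-1}\|_\infty\le Ls_j$, so all products in step 4 are exact.

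Once $r_k=0$, all later amplitudes, bits and products vanish. Hence $f_n=f_k=F(y)$ by (5). This includes the case $y=0$.

Run the $2n^2+1$ networks in parallel and output the median. By Lemma 3.3, more than half of them return $F(y)$, so the median is $F(y)$ whatever the others return. $\square$

We record a consequence for the question of [14].

**Corollary 3.8** *For graphs with real edge weights, the maximum weight of a matching is computed exactly by a rectifier network whose size is polynomial in the size of the graph. The same holds for $y\mapsto\max_{g\in\mathcal F}\langle g,y\rangle$, for any family of nonempty sets $\mathcal F\subset\{0,1\}^n$ over which integer linear objectives can be maximized in time polynomial in $n$ and the length of the objective.*

Proof: These functions lie in $\mathcal L(n,1)$. Weighted matching is solvable in polynomial time [8]. Apply Theorem 3.1. $\square$

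Hertrich and Loho [13] bound the virtual extension complexity of a polytope by a constant times the number of gates in a network for its support function. For the matching polytope this quantity is therefore polynomial, although the ordinary extension complexity is exponential [23].

## 4 Exact Proximity Schemes for a Composition

Let $B$ be an integer $m\times d$ matrix, of length $\langle B\rangle:=\sum_{i,j}\big(1+\lceil\log_2(1+|B_{ij}|)\rceil\big)$. For a set $\mathcal I$ of row indices, let $\Pi_{\mathcal I}$ be the orthogonal projection onto the kernel of the row submatrix $B_{\mathcal I}$. Let $\Delta(B)$ be the least common denominator of the entries of all the matrices $\Pi_{\mathcal I}$, and let $\omega(B)$ be the number of distinct primes dividing $\Delta(B)$.

**Lemma 4.1** *For every $x$ and $\mu\ge0$ there are $\mathcal I$ and $\sigma\in\{0,\pm1\}^m$ with*

$$P_B(x,\mu)=\Pi_{\mathcal I}(x-\mu B^t\sigma).\tag{6}$$

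*Conversely, for every $\mathcal I$ there are $\sigma$ and a rational $\mu\in(0,1)$ such that (6) holds on a nonempty open set of $x\in(-1,1)^d$.*

Proof: We have $u=P_B(x,\mu)$ if and only if $x=u+\mu B^tp$ for some $p\in\partial\|\cdot\|_1(Bu)$. Take $\mathcal I:=\{i:(Bu)_i=0\}$ and $\sigma:=\operatorname{sign}(Bu)$. Applying $\Pi_{\mathcal I}$ gives (6).

For the converse, enlarge $\mathcal I$ to include every row orthogonal to $V:=\ker B_{\mathcal I}$. This does not change $\Pi_{\mathcal I}$. Choose a small $u\in V$ with $(Bu)_i\ne0$ for all $i\notin\mathcal I$, put $\sigma:=\operatorname{sign}(Bu)$, and choose a small rational $\mu>0$.

Let $u'$ range over a small neighborhood of $u$ in $V$. Let $p$ range over the vectors with $|p_i|<1$ on $\mathcal I$ and $p_i=\sigma_i$ elsewhere. The points $x=u'+\mu B^tp$ form an open set, because $V+\operatorname{range}B_{\mathcal I}^t=\mathbb R^d$. At each of them the solution is $u'$, and (6) holds. $\square$

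**Theorem 4.2** *There is an absolute constant $C$ such that the following hold for every integer matrix $B$.*

*(i) Every exact proximity scheme for $B$ has size at least $\omega(B)$.*

*(ii) There is an exact scheme of size at most $C(\langle B\rangle+\omega(B))^C$ with $\|W\|_2\le\frac12$. If $M$ is its order, then for every $y\in\mathcal Y$ and every starting vector, its Picard sequence reaches the fixed point $v$ within $M$ steps, and $R(y,v)=P_B(y)$.*

*(iii) Given $B$ and a positive multiple $\Delta$ of $\Delta(B)$, a scheme with the same contraction and termination properties can be constructed in time polynomial in $\langle B\rangle$ and $\log\Delta$.*

Proof: (i) Let $Z$ be the product of the denominators in the scheme. Fix $\mathcal I$, and choose $(x,\mu)$ as in the second part of Lemma 4.1, with $1,x_1,\dots,x_d$ linearly independent over $\mathbb Q$.

Each clipping returns either its argument or $\pm1$. By induction, the output after any number of steps equals $Ax+c$, where $A$ has entries in $\mathbb Z[1/Z]$ and $c$ is rational. Exactness, (6) and linear independence force $A=\Pi_{\mathcal I}$. Hence every prime dividing $\Delta(B)$ divides $Z$. It follows that $\omega(B)\le\log_2Z$, which is at most the size.

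(iii) The map $(x,\mu)\mapsto P_B(x,|\mu|)$ is continuous on $\mathbb R^{d+1}$. By (6), each coordinate of $\Delta P_B(x,|\mu|)$ belongs to $\mathcal L(d+1,G)$ with $G:=\Delta(1+\sum|B_{ij}|)$. Its values at integer points are computable in polynomial time, since convex quadratic programs with rational data can be solved exactly in polynomial time [17]. Apply Theorem 3.1 to each coordinate, divide the outputs by $\Delta$, and apply Proposition 2.6.

(ii) If $A$ consists of a maximal independent set of rows of $B_{\mathcal I}$, then $\Pi_{\mathcal I}=I-A^t(AA^t)^{-1}A$. Its denominators divide $\det(AA^t)$, which is at most $4^{\langle B\rangle}$ by Hadamard's inequality. Every prime power dividing $\Delta(B)$ obeys the same bound. Therefore $\log_2\Delta(B)\le2\langle B\rangle\omega(B)$, and (ii) follows from (iii). $\square$

## 5 Exact Proximity Schemes for TV Denoising

### 5.1 Anisotropic Total Variation

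Let $B$ be the oriented incidence matrix of a simple graph with $d$ vertices. The $N\times N$ grid gives the anisotropic model of [22], apart from zero rows.

**Theorem 5.1** *In time polynomial in $d$ one can construct a proximity scheme with $\|W\|_2\le\frac12$ that returns the exact solution of (1) after polynomially many steps, for every real $(x,\mu)\in\mathcal Y$ and every starting vector.*

Proof: The kernel of $B_{\mathcal I}$ consists of the vectors that are constant on each component of the subgraph with edge set $\mathcal I$. Thus $\Pi_{\mathcal I}$ averages over components, and $\Delta(B)$ divides $d!$. Apply Theorem 4.2(iii). $\square$

The number of steps is independent of $\mu$ and of the smallest jump in the solution.

### 5.2 Second Order Total Variation

For signals $u=(u_0,\dots,u_{N-1})$, let $(Bu)_t:=u_{t-1}-2u_t+u_{t+1}$ for $1\le t\le N-2$. We use the following consequence of strong approximation [21] and the expansion theorem of Bourgain and Gamburd [5], in the form given for rational matrices in [25].

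**(C)** Suppose that two matrices in $SL_2(\mathbb Q)$ generate a Zariski dense subgroup of $SL_2$. Then there are $p_0$ and $\varepsilon>0$ with the following property. If $p>p_0$ is prime and $X\subset SL_2(\mathbb F_p)$ contains at most half the group, then the translates of $X$ by the two matrices and their inverses contain at least $\varepsilon|X|$ elements outside $X$.

**Theorem 5.2** *There is a $c>0$ such that, for all sufficiently large $N$, every exact proximity scheme for the second difference matrix has size at least $e^{cN}$.*

Proof: Choose knots $0=t_0<\dots<t_k=T\le N-1$ with gaps $h_j:=t_j-t_{j-1}\in\{2,3\}$. Let $\mathcal I$ consist of the integers in $(0,T)$ that are not knots. The kernel of $B_{\mathcal I}$ consists of the signals that are affine between knots and arbitrary beyond $T$.

We first compute a diagonal entry of $\Pi_{\mathcal I}$. Consider a gap of length $h$ with end values $\xi,\zeta$. The sum of squares over this gap, with weight $\frac12$ at both ends, is

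$$\alpha_h(\xi^2+\zeta^2)+2\beta_h\xi\zeta,\qquad\alpha_h=\frac{2h^2+1}{6h},\quad\beta_h=\frac{h^2-1}{6h}.$$

Minimizing over the knot values from left to right gives

$$\frac1{(\Pi_{\mathcal I})_{TT}}=\min\{\|u\|_2^2:B_{\mathcal I}u=0,\ u_T=1\}=\theta_k+\frac12,$$

where $\theta_0=\frac12$ and $\theta_j=\alpha_{h_j}-\beta_{h_j}^2/(\theta_{j-1}+\alpha_{h_j})$. These updates are the Möbius maps of the determinant one matrices

$$A_2=\begin{bmatrix}3&2\\4&3\end{bmatrix},\qquad A_3=\begin{bmatrix}19/8&33/16\\9/4&19/8\end{bmatrix}.$$

Consequently,

$$(\Pi_{\mathcal I})_{TT}=\frac{2\zeta}{2\xi+\zeta},\qquad\text{where}\quad\begin{bmatrix}\xi\\\zeta\end{bmatrix}:=A_{h_k}\cdots A_{h_1}\begin{bmatrix}1\\2\end{bmatrix}.\tag{7}$$

Here $\xi$ and $\zeta$ are positive elements of $\mathbb Z[1/2]$.

Both matrices are hyperbolic, with fixed points $\pm\sqrt{1/2}$ and $\pm\sqrt{11/12}$ respectively. The Zariski closure of the group they generate contains two maximal tori without a common eigenvector, so it is $SL_2$. Thus (C) applies.

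Let $p>\max\{p_0,2\}$ be prime, and let $X_l\subset SL_2(\mathbb F_p)$ be the set of products of at most $l$ factors from $\{A_2,A_3\}$. For every set $X$ and group element $A$ we have $|XA\setminus X|=|XA^{-1}\setminus X|$. Hence (C) gives $|X_{l+1}|\ge(1+\varepsilon/4)|X_l|$ until $X_l$ contains more than half the group. At that point $X_lX_l$ is the whole group.

Every element is therefore a product of at most $C_0\log p$ factors, for an absolute constant $C_0$. Choose such a product that maps $(1,2)^t$ to $(-1,2)^t$ modulo $p$. The corresponding knots fit if $3C_0\log p\le N-1$. Then $p$ divides the reduced denominator of (7).

So $\Delta(B)$ is divisible by every prime between $\max\{p_0,2\}$ and $e^{(N-1)/(3C_0)}$, apart possibly from the lower endpoint. Chebyshev's estimate gives $\omega(B)\ge e^{cN}$ for large $N$. Theorem 4.2(i) completes the proof. $\square$

### 5.3 Isotropic Total Variation

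As in [22], let $(Bu)_{ij}:=(u_{ij}-u_{i-1,j},\,u_{ij}-u_{i,j-1})$, where a difference that leaves the grid is zero. The isotropic model replaces $\|Bu\|_1$ in (1) by $\sum_{i,j}\|(Bu)_{ij}\|_2$.

Here it is natural to allow the proximity operators of Euclidean norms as well. Each evaluation of such an operator uses field operations and a square root. We rule out all such schemes by a Galois argument of the kind used by Bajaj [3].

**Theorem 5.3** *Let $N\ge2$ and let $\Bbbk$ be a finitely generated subfield of $\mathbb R$. There is an $(x,\mu)\in\mathcal Y$ for which the isotropic solution on the $N\times N$ grid cannot be obtained from $\Bbbk$, $x$ and $\mu$ by finitely many field operations and square roots. In particular, no scheme with real coefficients and Euclidean thresholding is exact for this model.*

Proof: We may assume that $\sqrt2\in\Bbbk$. We take $\mu=1$, since dividing the data by a large integer then places them in $\mathcal Y$. Choose $\alpha,\beta>3$ algebraically independent over $\Bbbk$, and put $\mathbb K:=\Bbbk(\alpha,\beta)$. Let $t>0$ solve

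$$\frac{\alpha^2}{(t+3)^2}+\frac{\beta^2}{(t+1)^2}=1.\tag{8}$$

We first construct data over $\mathbb K$ whose solution has a gradient of length $t$. Let $A$ be the $2\times3$ matrix giving the gradient at $(N,N)$ from the three pixels $(N,N)$, $(N-1,N)$, $(N,N-1)$. The matrix $AA^t$ has eigenvalues $3$ and $1$, with eigenvectors $e_\pm=(1,\pm1)^t/\sqrt2$. Set

$$\xi:=A^t(AA^t)^{-1}(\alpha e_++\beta e_-),\qquad\theta:=\frac{\alpha e_+}{t+3}+\frac{\beta e_-}{t+1},\qquad w:=\xi-A^t\theta.$$

Then $\|\theta\|_2=1$ and $Aw=t\theta$.

Let $u$ equal $w$ on these three pixels, and equal one fixed integer larger than $\max w$ on all other pixels. Let $p$ be the normalized gradient of $u$ where that gradient is nonzero, and zero elsewhere. Then $p_{NN}=\theta$, and all other entries of $p$ lie in $\{0,-1,-1/\sqrt2\}$. Since $w+A^t\theta=\xi$, the image $x:=u+B^tp$ has entries in $\mathbb K$. By the optimality condition, its isotropic solution is $u$.

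Let $\Omega\subset\mathbb C$ be the closure of $\mathbb K$ under field operations and square roots. It is normal over $\mathbb K$, and the degree of each of its elements is a power of two. If $u$ had entries in $\Omega$, then $\tau:=t+2=\|Aw\|_2+2$ would lie in $\Omega$. With $S:=\alpha^2+\beta^2$, equation (8) reads

$$\tau^4-(2+S)\tau^2+2(\alpha^2-\beta^2)\tau+1-S=0.\tag{9}$$

This quartic has no root in $\mathbb K$. Such a root would be a polynomial dividing the irreducible polynomial $1-S$. A constant root is impossible, as the coefficients of $\alpha^2$ and $\beta^2$ would require both $\tau=1$ and $\tau=-1$. A root of degree two is impossible because the term $\tau^4$ would have strictly the highest degree.

Hence $\tau$ has degree two or four over $\mathbb K$. In either case all four roots of (9) lie in $\Omega$, and so do the roots of its resolvent cubic

$$Y^3-2(2+S)Y^2+(S^2+8S)Y-4(\alpha^2-\beta^2)^2.$$

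This cubic must therefore have a root in $\mathbb K$. Substituting $Z=Y-S$, we obtain a solution $Z\in\Bbbk[\alpha,\beta]$ of

$$Z^2(Z+\alpha^2+\beta^2-4)=-16\alpha^2\beta^2.$$

By unique factorization, $Z$ is a constant multiple of $1$, $\alpha$, $\beta$ or $\alpha\beta$, and the second factor is a monomial. But that factor then contains both $\alpha^2$ and $\beta^2$, a contradiction. $\square$

We remark that the termination asserted for the Euclidean norm in [22, Proposition 3.11] does not hold in general, although the limit given there is correct. For a shift $a\ne0$, each step multiplies the component orthogonal to $a$ by a positive number. If this component is initially nonzero, it never vanishes.

## 6 Concluding Remarks

The exact computation of $\operatorname{prox}_{\mu\|B\cdot\|_1}$ by soft thresholding and rational affine maps is controlled, up to a polynomial, by the length of $B$ and the number of primes $\omega(B)$. Three familiar models fall into three different classes. Anisotropic total variation has exact schemes of polynomial size, second order total variation requires exponential size, and isotropic total variation has no exact scheme.

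Two limitations remain. Our schemes simulate lattice reduction and use large output coefficients, so we make no claim about their floating point performance. Also, Theorem 5.2 bounds the written size of schemes with rational coefficients. It does not bound the number of thresholdings when arbitrary real coefficients are available free of charge.
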